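# Sharp sensor estimates for optimal Petrov-Galerkin operator networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PG-VarMiON of Charles et al. approximates the solution of an elliptic PDE by integrating the data against $N$ learned weighting functions, using one quadrature rule whose nodes act as sensors. Its known error estimate contains an unspecified quadrature constant, which may depend on the derivatives of the network. We remove this constant. For every network there is a positive rule with $N_s\ge N$ sensors whose quadrature error on sources in $H^s(\Omega)$, $s>d/2$, is of order $(N/N_s)^{s/d}\max\{N^{-1/2},(N/N_s)^{1/2}\}$. The network enters this bound only through an $L^2$ operator norm, and the order is sharp in both $N$ and $N_s$. For advection-diffusion with bounded measurable coefficients we obtain a better rate, which is also sharp. For finite element, spline and sine bases, it is the optimal rate $N_s^{-s/d}$, uniformly in $N$ and without logarithmic factors, once $N_s$ exceeds a fixed multiple of $N$. In contrast, a rule chosen independently of the coefficients cannot guarantee more than $N_s^{-1/d}$ with the exact weighting functions.

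## 1 Introduction

Operator networks are surrogates for the map from the data of a partial differential equation (PDE) to its solution. Architectures such as DeepONets [18] and neural operators [14] read the data at finitely many sensors, and the information lost in this step is one component of their error [16]. It persists however much training data is available. The amount of training data needed for linear operators is a separate question, studied for instance in [4, 6].

Some architectures are modeled on the weak form of the PDE, including the VarMiON [24] and neural Green's operators [21]. The PG-VarMiON of Charles et al. [5] starts from the optimal Petrov-Galerkin method of Barrett and Morton [2], which recovers the best approximation in a trial space by integrating the data against special weighting functions. A network learns these functions, and a quadrature rule evaluates the integrals. The main theorem of [5] bounds the error by the projection error, the errors in the weighting functions, and a quadrature term. The constant in the last term is not estimated, and it may involve derivatives of the network. Since weighting functions oscillate, form layers and inherit the roughness of the coefficients, the theorem does not say how many sensors are enough.

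Positive quadrature for a single integral is well understood. Richter's theorem [28] gives exact rules on any finite-dimensional space, which leads to error bounds in reproducing kernel spaces [11, 27]. Positive rules of optimal order were recently obtained by Neumayer, Schäfer and Ullrich [22]. A PG-VarMiON, however, uses the same nodes and weights for $N$ differently weighted integrals, as does empirical quadrature in model reduction [29]. Sampling recovery [7, 15] and the optimal sampling algorithms for elliptic problems [9] are free to attach an arbitrary vector to each sample. Here that vector must be a multiple of the network output at the sensor.

Two further lines of work supply our tools. Spectral sparsification [3] can be derived from partial colorings [26] and made to respect linear constraints [13, 17]. It also has versions in which an effective dimension replaces the dimension [7, 8]. In numerical homogenization, the fine-scale Green's operator [12] is known to decay exponentially for rough coefficients [20, 23]. This yields high-order methods when moments of the source are available [19].

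In this paper we determine the best possible quadrature term for the PG-VarMiON. Theorem 3.4 covers general coercive problems, with sources and boundary fluxes. It replaces the unspecified constant of [5] by an explicit function of the trial dimension and the number of sensors. It also replaces the sum of the weighting function errors by a smaller, basis-independent quantity. Theorem 4.3 improves the rate for advection-diffusion with measurable coefficients, and Theorem 4.4 shows that the interior rates in both results are optimal. To our knowledge, these sharp joint rates in $N$ and $N_s$ are new. We claim no novelty for the case $N=1$ of Theorem 3.4. The sensors in our upper bounds are selected rather than prescribed, and we show that this is necessary.

Section 2 recalls the variational problem and its optimal weighting functions. Section 3 constructs the sensors and proves the general estimate. Section 4 treats the advection-diffusion and diffusion equations, including the lower bounds, and Section 5 concludes.

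## 2 Problem Formulation

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain whose boundary $\Gamma$ consists of a Dirichlet part $\Gamma_D$ and a natural part $\Gamma_\eta$. Functions that are sampled are understood as everywhere defined Borel functions. For elements of $L^2$ we fix such a representative. We write $|\cdot|$ for Euclidean and abstract Hilbert norms, and $A\asymp B$ when $A/B$ is bounded above and below by positive constants.

### 2.1 Variational form and data spaces

Let $\mathcal V$ be a closed subspace of $H^m(\Omega)$, $m\ge1$, and let $a$ be a bounded, coercive bilinear form on $\mathcal V$. Given a source $f\in\mathcal F$ and a flux $\eta\in\mathcal H$, the solution $u\in\mathcal V$ satisfies

$$a(u,v)=(f,v)+(\eta,v)_{\Gamma_\eta}\qquad\forall\,v\in\mathcal V.\tag{2.1}$$

Errors are measured in the norm $\|\cdot\|_\dagger$ of an inner product that is continuous on $\mathcal V$. We denote by $S$ and $S_b$ the norms of the maps $f\mapsto u$ and $\eta\mapsto u$, from $L^2(\Omega)$ and $L^2(\Gamma_\eta)$ into this norm.

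**Assumption 2.1.** The spaces $\mathcal F$ and $\mathcal H$ are separable Hilbert spaces of functions with continuous point evaluations. Their embeddings into $L^2(\Omega)$ and $L^2(\Gamma_\eta)$ are compact, with $j$th singular values at most $j^{-\alpha}$ and $j^{-\alpha_b}$, where $\alpha,\alpha_b>1/2$.

After rescaling its norm, $\mathcal F=H^s(\Omega)$ with $s>d/2$ qualifies with $\alpha=s/d$. This is also the best convergence rate of any quadrature rule on that space. On a smooth boundary, $H^t$ with $t>(d-1)/2$ gives $\alpha_b=t/(d-1)$.

### 2.2 Optimal Petrov-Galerkin formulation

Let $\Phi=(\phi_1,\dots,\phi_N)^\top$ be a basis of a trial space $\bar{\mathcal V}\subset\mathcal V$. Its mass matrix $M_{ij}=(\phi_i,\phi_j)_\dagger$ has smallest eigenvalue $\lambda_{\min}$. Let $\bar u$ be the $\dagger$-orthogonal projection of $u$ onto $\bar{\mathcal V}$. The *weighting function* of $\phi\in\mathcal V$ is the solution $\psi\in\mathcal V$ of

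$$a(v,\psi)=(v,\phi)_\dagger\qquad\forall\,v\in\mathcal V.\tag{2.2}$$

Taking $v=u$ gives $(u,\phi)_\dagger=(f,\psi)+(\eta,\psi)_{\Gamma_\eta}$.

Let $\Psi=(\psi_1,\dots,\psi_N)^\top$ collect the weighting functions of the basis, and set $w=M^{-1/2}\Psi$. The components of $M^{-1/2}\Phi$ form an orthonormal basis of $\bar{\mathcal V}$. In this basis, $\bar u$ has the coordinate vector $\int_\Omega fw+\int_{\Gamma_\eta}\eta w$.

## 3 Petrov-Galerkin VarMiON

A *rule* is a finite sum $Q(g)=\sum_k\gamma_kg(x_k)$, possibly empty. It is *positive* if all $\gamma_k>0$, in which case we also regard it as a measure. Let $Q$ and $Q_b$ be rules on $\Omega$ and $\Gamma_\eta$ with at most $N_s$ and $N_b$ nodes. Let $\hat\Psi=\hat\Psi(\cdot\,;\theta)$ be the network approximation of $\Psi$. We only require it to be square integrable on $\Omega$ and $\Gamma_\eta$. The PG-VarMiON solution is

$$\hat u=\big(Q(f\hat\Psi)+Q_b(\eta\hat\Psi)\big)^\top M^{-1}\Phi .$$

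Put $\mathcal E=\|u-\hat u\|_\dagger$, $\mathcal E_\Phi=\|u-\bar u\|_\dagger$ and $\mathcal E_\Psi=\|\bar u-\hat u\|_\dagger$. For rules assumed to converge with rates $\alpha$ and $\alpha_b$, Theorem 3.1 of [5] states that

$$\begin{aligned}\mathcal E\le\mathcal E_\Phi+\lambda_{\min}^{-1/2}\Big(&\|f\|_{L^2}\sum_i\|\psi_i-\hat\psi_i\|_{L^2}+C_\Omega\|\eta\|_{L^2}\sum_i\|\psi_i-\hat\psi_i\|_{H^1}\\&+C_{\hat\Psi}\big(N_s^{-\alpha}+N_b^{-\alpha_b}\big)\Big),\end{aligned}\tag{3.1}$$

where $C_{\hat\Psi}$ depends on $f$, $\eta$, $\hat\Psi$ and possibly their derivatives.

We start from the same identities as [5]. With $\hat w=M^{-1/2}\hat\Psi$, orthogonality gives

$$\mathcal E^2=\mathcal E_\Phi^2+\mathcal E_\Psi^2,\qquad\mathcal E_\Psi=\Big|\int_\Omega fw-Q(f\hat w)+\int_{\Gamma_\eta}\eta w-Q_b(\eta\hat w)\Big|.\tag{3.2}$$

For a measure $\mu$ we write $\mu(g)=\int g\,d\mu$. For a function $v$ with values in a Hilbert space we define

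$$[v]_\mu=\sup_{|z|\le1}\|\langle z,v\rangle\|_{L^2(\mu)}=\|\mu(v\otimes v)\|^{1/2}.$$

By duality, this is the smallest constant for which

$$|\mu(gv)|\le[v]_\mu\,\|g\|_{L^2(\mu)}\qquad\forall\,g\in L^2(\mu).\tag{3.3}$$

The subscripts $\Omega$ and $\Gamma_\eta$ refer to volume and surface measure. We set

$$\delta=[w-\hat w]_\Omega,\qquad\delta_b=[w-\hat w]_{\Gamma_\eta},\qquad\Lambda=[\hat w]_\Omega,\qquad\Lambda_b=[\hat w]_{\Gamma_\eta}.$$

Since $\|\bar u\|_\dagger\le\|u\|_\dagger$, we have $[w]_\Omega\le S$ and $[w]_{\Gamma_\eta}\le S_b$. Hence

$$\Lambda\le S+\delta,\qquad\Lambda_b\le S_b+\delta_b.\tag{3.4}$$

Our rates are expressed through

$$\rho_\alpha(N,n)=\Big(\frac Nn\Big)^{\alpha}\max\Big\{\frac1N,\frac Nn\Big\}^{1/2}\qquad(n\ge N),$$

with $\rho_\alpha(N,n)=1$ for $n<N$. Note that $n^{-\alpha}\le\rho_\alpha(N,n)\le1$.

### 3.1 Sensor selection

We use Richter's theorem [28, Theorem 1.24]: *for finitely many real integrable functions on a measure space, there is a positive rule that integrates all of them exactly.* We then remove nodes from such a rule, a fixed fraction at a time.

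The first lemma is a variant of the matrix partial coloring theorems in [26, 13, 17], with the dimension replaced by a trace. Its proof combines the second-order argument of [17, 25], based on the regularizer of [1], with a weighted potential as in [7].

**Lemma 3.1** (Partial coloring). *Let $v_1,\dots,v_m$ be vectors in a real Hilbert space with $A=\sum_iv_i\otimes v_i\ne0$, and put $\tau=\operatorname{tr}A$. Let $Z\subset\mathbb R^m$ be a subspace of codimension at most $m/8$. Then some $\xi\in Z\cap[-1,1]^m$ has at least $m/4$ entries equal to $\pm1$ and satisfies*

$$\Big\|\sum_i\xi_i\,v_i\otimes v_i\Big\|\le49\sqrt{\|A\|\tau/m}.$$

*Proof.* We work on the span of the $v_i$, where $A$ is positive definite, and scale so that $\|A\|=1$. Let $X(\xi)=\sum_i\xi_iv_i\otimes v_i$. For $\xi\in Z\cap[-1,1]^m$ and $t>\|X(\xi)\|$, put $R_\pm=(tI\mp X(\xi))^{-1}$ and

$$F(t,\xi)=t+\frac1m\sum_\pm\operatorname{tr}(AR_\pm)-\beta|\xi|^2,\qquad\beta=46\sqrt\tau\,m^{-3/2}.$$

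This function tends to infinity, uniformly in $\xi$, as $t\to\infty$ or $t-\|X(\xi)\|\to0$. It therefore has a minimizer $(t,\xi)$. Since $\min_{t'}F(t',0)=2\sqrt{2\tau/m}$, we obtain

$$\|X(\xi)\|<t\le2\sqrt{2\tau/m}+\beta m\le49\sqrt{\tau/m}.$$

It remains to count the entries $\pm1$. Stationarity in $t$ gives $\sum_\pm\operatorname{tr}(AR_\pm^2)=m$. Define

$$p_i=\sum_\pm\langle v_i,R_\pm AR_\pm v_i\rangle,\qquad q_i=\sum_\pm\langle v_i,R_\pm v_i\rangle.$$

By $\|A\|=1$ and the Cauchy-Schwarz inequality,

$$\sum_ip_i=\sum_\pm\operatorname{tr}(AR_\pm AR_\pm)\le m,\qquad\sum_iq_i=\sum_\pm\operatorname{tr}(AR_\pm)\le\sqrt{2\tau m}.$$

Suppose that fewer than $m/4$ entries of $\xi$ are $\pm1$. By Markov's inequality, the set

$$\mathcal I=\{i:\ |\xi_i|<1,\ p_i\le4,\ q_i\le4\sqrt{2\tau/m}\}$$

has more than $m/4$ elements. The space $Y$ of vectors in $Z$ supported on $\mathcal I$ then has dimension at least $|\mathcal I|-m/8>|\mathcal I|/2$.

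The second derivative of $F(t,\cdot)$ in a direction $y\in Y$ is $2G(y)-2\beta|y|^2$, where

$$G(y)=\frac1m\sum_\pm\operatorname{tr}\big(R_\pm AR_\pm\,X(y)R_\pm X(y)\big).$$

The quadratic form $G$ is positive semidefinite on $\mathbb R^m$. For $i\in\mathcal I$, its $i$th diagonal entry is at most $p_iq_i/m\le16\sqrt{2\tau}\,m^{-3/2}$. Its trace on $Y$ is at most the sum of these entries. Hence some unit vector $y\in Y$ has $G(y)\le32\sqrt{2\tau}\,m^{-3/2}<\beta$. Both $\xi\pm\varepsilon y$ are admissible for small $\varepsilon$, which contradicts minimality. ∎

**Lemma 3.2** (Node reduction). *Let $\mu$ be a finite measure and $v$ a square integrable function with values in a separable Hilbert space, with $\tau=\mu(|v|^2)>0$. Let $g_1,\dots,g_q$ be integrable and $n\ge8(q+1)$. There is a positive rule $Q$ with at most $n$ nodes that is exact on every $g_j$ and satisfies*

$$\|(Q-\mu)(v\otimes v)\|\le C\big([v]_\mu\sqrt{\tau/n}+\tau/n\big),$$

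*where $C$ is an absolute constant.*

*Proof.* Choose a finite-rank orthogonal projection $P$ with $\mu(|v-Pv|^2)\le\varepsilon^2$. Richter's theorem gives a positive rule $Q_0$ that is exact on the $g_j$, on $|v|^2$ and on the entries of $Pv\otimes Pv$. It is then also exact on $|v-Pv|^2$. From $\|v\otimes v-Pv\otimes Pv\|\le2|v||v-Pv|$ we get

$$\|(Q_0-\mu)(v\otimes v)\|\le4\varepsilon\sqrt\tau .$$

We fix $\varepsilon$ so that the right side is at most $\tau/n$.

Suppose that $Q_k$ has $m_k>n$ nodes $x_i$ with weights $\gamma_i$, and put $A_k=Q_k(v\otimes v)$. Apply Lemma 3.1 to the vectors $\sqrt{\gamma_i}\,v(x_i)$, with

$$Z=\Big\{\xi:\ \sum_i\xi_i\gamma_ig(x_i)=0\ \text{ for }g=g_1,\dots,g_q,|v|^2\Big\}.$$

After replacing $\xi$ by $-\xi$ if necessary, at least $m_k/8$ entries equal $-1$. The weights $(1+\xi_i)\gamma_i$ thus define a positive rule $Q_{k+1}$ with $m_{k+1}\le\frac78m_k$ nodes. It is still exact on the $g_j$, and $\operatorname{tr}A_{k+1}=\tau$. With $\varepsilon_k=49\sqrt{\tau/m_k}$, we have

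$$\|A_{k+1}-A_k\|\le\varepsilon_k\|A_k\|^{1/2},\qquad\text{hence}\qquad\|A_{k+1}\|^{1/2}\le\|A_k\|^{1/2}+\varepsilon_k/2.$$

We stop when at most $n$ nodes remain. The $m_k$ decrease geometrically, so $\sum_k\varepsilon_k\le C\sqrt{\tau/n}$. It follows that $\|A_k\|^{1/2}\le[v]_\mu+C\sqrt{\tau/n}$ for all $k$. Summing the increments proves the claim. ∎

### 3.2 Theoretical analysis of PG-VarMiON

We split the data into leading modes and a tail, as is customary in sampling recovery [15]. The leading modes are integrated exactly against all $N$ weighting functions. The error on the tail is an off-diagonal block of the operator controlled by Lemma 3.2.

**Lemma 3.3.** *Let $\mu$ be volume measure on $\Omega$, let Assumption 2.1 hold, and let $n\ge N$. Let $v_0,v_1,v_2\in L^2(\mu;\mathbb R^N)$, and let $g_1,\dots,g_q$ be integrable with $q\le n/32$. There is a positive rule $Q$ with at most $n$ nodes, exact on every $g_j$, such that for $l=0,1,2$ and all $f\in\mathcal F$,*

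$$|(\mu-Q)(fv_l)|\le C\,[v_l]_\mu\,\rho_\alpha(N,n)\,\|f\|_{\mathcal F},\tag{3.5}$$

$$[v_l]_Q\le C[v_l]_\mu,\qquad\|f\|_{L^2(Q)}\le C\|f\|_{\mathcal F}.\tag{3.6}$$

*The constant depends only on $\alpha$. The same holds on $\Gamma_\eta$ with $\mathcal H$ and $\alpha_b$.*

*Proof.* If $n<32$, then $q=0$ and $\rho_\alpha\ge32^{-\alpha}$, so the empty rule works by (3.3). Assume $n\ge32$. If $[v_l]_\mu=0$, we delete the null set on which $v_l\neq0$. Otherwise we scale $v_l$ so that $[v_l]_\mu=1$.

Put $J=\lfloor n/(32N)\rfloor$, so that $n/(32N)\le J+1\le2n/N$. Let $P$ be the orthogonal projection in $\mathcal F$ onto the first $J$ singular vectors $e_j$ of the embedding, or onto all of them if there are fewer. Let $k(x)\in\mathcal F$ represent evaluation at $x$, and put $b(x)=(I-P)k(x)$. At every point,

$$f(x)=(Pf)(x)+\langle f,b(x)\rangle_{\mathcal F}.$$

Assumption 2.1 and Tonelli's theorem give

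$$[k]_\mu\le1,\quad\mu(|k|^2)\le C,\quad[b]_\mu\le(J+1)^{-\alpha},\quad\mu(|b|^2)\le\sum_{j>J}j^{-2\alpha}\le C(J+1)^{1-2\alpha}.$$

Consider the function

$$v=\big(v_0,\,v_1,\,v_2,\,(J+1)^\alpha b,\,k\big),$$

with values in $\mathbb R^{3N}\times\mathcal F\times\mathcal F$. It satisfies $[v]_\mu^2\le5$ and $\tau=\mu(|v|^2)\le C(N+n/N)$. If $\tau=0$, we append a constant component of unit $L^2$ norm.

Apply Lemma 3.2 to $v$, requiring exactness on the $g_j$ and on the components of the products $e_jv_l$. These are at most $n/32+3JN\le n/8$ conditions. To leave room for the one extra condition in Lemma 3.2, we replace $J$ by $\lfloor J/3\rfloor$ throughout. This only changes constants in the bounds above, and it reduces the number of conditions to at most $n/16\le n/8-1$. We obtain a rule with

$$\|(Q-\mu)(v\otimes v)\|\le C\max\{1/N,\,N/n\}^{1/2}\le C.\tag{3.7}$$

The diagonal blocks of (3.7) give (3.6). By exactness,

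$$(\mu-Q)(fv_l)=(\mu-Q)\big(\langle f,b\rangle_{\mathcal F}\,v_l\big).$$

The right side is an off-diagonal block of $(\mu-Q)(v\otimes v)$ applied to $(J+1)^{-\alpha}f$. Since $J+1\asymp n/N$, (3.5) follows. ∎

We can now prove the general error estimate.

**Theorem 3.4.** *Let Assumption 2.1 hold and let $N_s,N_b\ge1$. Then $\mathcal E^2=\mathcal E_\Phi^2+\mathcal E_\Psi^2$, and the following statements hold with a constant $C$ that depends only on $\alpha$ and $\alpha_b$.*

*(a) For every network there are positive rules with at most $N_s$ and $N_b$ nodes such that, for all $f\in\mathcal F$ and $\eta\in\mathcal H$,*

$$\begin{aligned}\mathcal E_\Psi\le{}&\delta\|f\|_{L^2(\Omega)}+\delta_b\|\eta\|_{L^2(\Gamma_\eta)}\\&+C\Lambda\,\rho_\alpha(N,N_s)\|f\|_{\mathcal F}+C\Lambda_b\,\rho_{\alpha_b}(N,N_b)\|\eta\|_{\mathcal H}.\end{aligned}\tag{3.8}$$

*These rules depend only on $\hat\Psi$, $M$ and the data spaces.*

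*(b) There are positive rules $Q,Q_b$ of the same sizes, independent of the network, such that for all $\theta$, $f$ and $\eta$,*

$$\mathcal E_\Psi\le C\big([w-\hat w]_Q+S\rho_\alpha(N,N_s)\big)\|f\|_{\mathcal F}+C\big([w-\hat w]_{Q_b}+S_b\rho_{\alpha_b}(N,N_b)\big)\|\eta\|_{\mathcal H}.$$

*Proof.* By (3.2), the interior and boundary contributions can be estimated separately, and the arguments are identical. If $N_s<N$, take the empty rule and use (3.3). Otherwise, for (a), write

$$\mu(fw)-Q(f\hat w)=\mu\big(f(w-\hat w)\big)+(\mu-Q)(f\hat w).\tag{3.9}$$

Use (3.3) for the first term and Lemma 3.3 with $v_l=\hat w$ for the second. For (b), apply Lemma 3.3 with $v_l=w$ and write

$$\mu(fw)-Q(f\hat w)=(\mu-Q)(fw)+Q\big(f(w-\hat w)\big).\tag{3.10}$$

The first term is bounded by (3.5) and $[w]_\Omega\le S$. The second is bounded by (3.3) for the measure $Q$, together with (3.6). ∎

**Remark 3.1.** The Cauchy-Schwarz inequality gives

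$$\delta\le\lambda_{\min}^{-1/2}\Big(\sum_i\|\psi_i-\hat\psi_i\|^2_{L^2(\Omega)}\Big)^{1/2},$$

and likewise for $\delta_b$. With the trace inequality, the first two terms of (3.8) therefore never exceed their counterparts in (3.1). If $M=I$ and the errors $\psi_i-\hat\psi_i$ are orthogonal with equal norms, the first term is smaller by a factor $N$. By (3.4), the quadrature terms are controlled by $\delta$, $\delta_b$ and the stability constants of the PDE.

**Remark 3.2.** No estimate like (3.8) can hold for prescribed sensors and all networks. A piecewise linear approximation of $\Psi$ can be made to vanish at the sensors while $\delta$ stays arbitrarily small, and then $\hat u=0$ for $\eta=0$. Part (a) avoids this by selecting the sensors after training. Part (b) fixes them in advance and measures the network error at the sensors.

## 4 Results for Model Problems

We now take $\eta=0$, $\mathcal F=H^s(\Omega)$ with $\alpha=s/d>1/2$, and

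$$\mathcal V=\{v\in H^1(\Omega):v|_{\Gamma_D}=0\},\qquad a(u,v)=(\kappa\nabla u,\nabla v)+(\mathbf c\cdot\nabla u,v).$$

The matrix field $\kappa$ and the velocity $\mathbf c$ are bounded and measurable, and $a$ is coercive. We consider two optimal norms, labeled by an index $r$:

$$\|v\|_\dagger=\|\nabla v\|_{L^2}\quad(r=1),\qquad\|v\|_\dagger=\|v\|_{L^2}\quad(r=2).$$

Throughout this section, $\mu$ is volume measure on $\Omega$.

### 4.1 Advection-dominated problem

As the diffusivity tends to zero, the weighting functions develop boundary layers and their derivatives blow up. Theorem 3.4 is insensitive to this.

**Corollary 4.1.** *Let $\Gamma_D=\Gamma$ and $r=2$, and let the scalar $\kappa>0$ and the vector $\mathbf c\ne0$ be constant. Then (3.8) holds with $\Lambda\le\delta+2\operatorname{diam}(\Omega)/|\mathbf c|$, for every $\kappa$ and every trial space.*

*Proof.* Let $\omega$ be affine with $\nabla\omega=-\mathbf c/|\mathbf c|$ and $0\le\omega\le\operatorname{diam}\Omega$ on $\Omega$. Testing (2.1) with $\omega u$ and integrating by parts gives

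$$\kappa\int_\Omega\omega|\nabla u|^2+\frac{|\mathbf c|}2\|u\|_{L^2}^2=(f,\omega u).$$

Hence $S\le2\operatorname{diam}(\Omega)/|\mathbf c|$, and (3.4) applies. ∎

### 4.2 Advection-diffusion problem with rough coefficients

Ellipticity gives a better rate, particularly for the following trial bases.

- A basis is *local* with constant $\nu\ge1$ if $\|\phi_i\|_\dagger=1$, each $\phi_i$ vanishes outside a ball of radius $R_i$, $\sum_iR_i^d\le\nu$, and $\lambda_{\min}\ge\nu^{-1}N^{-\nu}$. Normalized finite element and B-spline bases of fixed degree on shape-regular, quasi-uniform meshes are local. For finite elements with $r=2$, quasi-uniformity is not needed.
- The *sine basis* on $(0,1)^d$ consists of the functions $\prod_l\sin(\pi j_lx_l)$ with $1\le j_l\le N^{1/d}$, where $N^{1/d}$ is an integer.

In this subsection, constants depend only on $\Omega$, $s$, $\nu$, the bounds on $\kappa$ and $\mathbf c$, and the coercivity constant.

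For $0<h\le h_0$, with $h_0\le1$ depending on $\Omega$, choose a maximal $h$-separated set of points $z_K$ in $\{x\in\Omega:\operatorname{dist}(x,\Gamma)\ge h\}$. Their Voronoi cells $K$ partition $\Omega$. By the interior cone condition,

$$B(z_K,h/2)\subset K\subset B(z_K,Ch).$$

Let $v_K$ be the mean of $v$ over $K$, and let $\Pi v$ be the corresponding piecewise constant function. Extending $v$ to $\mathbb R^d$ and applying the Poincaré inequality on the larger balls gives

$$\|v-\Pi v\|_{L^2}\le Ch\|v\|_{H^1}.\tag{4.1}$$

Choose $b_K\in C_c^\infty(B(z_K,h/2))$ with mean one over $K$ and $\|b_K\|_{H^1}\le Ch^{d/2-1}$. Put $\mathcal Bv=\sum_Kv_Kb_K$ and $\mathcal W=\{v\in\mathcal V:\Pi v=0\}$. Then $v-\mathcal Bv\in\mathcal W$ for every $v\in\mathcal V$. For $\ell\in\mathcal V'$, define $\mathcal G\ell\in\mathcal W$ by

$$a(v,\mathcal G\ell)=\ell(v)\qquad\forall\,v\in\mathcal W.$$

The next lemma is the exponential decay of [20, 23]. We prove it in the nonsymmetric form that we need.

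**Lemma 4.2.** *There is a constant $\lambda>0$ with the following property. If $D$ is a ball and $|\ell(v)|\le\|v\|_{H^1(\Omega\cap D)}$ for all $v\in\mathcal V$, then*

$$\big\|\exp\big(\lambda\operatorname{dist}(\cdot,D)/h\big)\,\mathcal G\ell\big\|_{H^1}\le C.$$

*Proof.* For $\lambda\le1$, denote the exponential weight by $g$. Put

$$e=\mathcal G\ell,\qquad y=ge,\qquad\xi=e\nabla g,\qquad Y=\|y\|_{H^1}.$$

On each cell $K$ we have $g\asymp g(z_K)$ and $|g/g(z_K)-1|\le C\lambda$. Since $e$ has mean zero on $K$, it follows that

$$\|\Pi y\|_{L^2(K)}\le C\lambda\|y\|_{L^2(K)},\qquad\|\mathcal B(g^2e)\|_{H^1(K)}\le C\lambda h^{-1}g(z_K)\|y\|_{L^2(K)}.\tag{4.2}$$

For small $\lambda$, the first inequality and (4.1) give $\|y\|_{L^2}\le ChY$. As $|\nabla g|\le\lambda g/h$, we get $\|\xi\|_{L^2}\le C\lambda Y$ and $\|g\nabla e\|_{L^2}\le CY$. Consequently

$$a(g^2e,e)=\big(\kappa(\nabla y+\xi),\nabla y-\xi\big)+\big(\mathbf c\cdot(\nabla y+\xi),y\big)\ge a(y,y)-C\lambda Y^2.$$

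Summing the second inequality of (4.2) over the cells gives $|a(\mathcal B(g^2e),e)|\le C\lambda Y^2$.

Now test the equation for $e$ with $v=g^2e-\mathcal B(g^2e)\in\mathcal W$. We have $g=1$ on $D$, and $g(z_K)\le C$ for the cells that meet $D$, so $|\ell(v)|\le CY$. Thus $a(y,y)\le C\lambda Y^2+CY$. Coercivity gives $Y\le C$ for small $\lambda$. ∎

Localizing $\mathcal G\ell$ accurately requires patches of a diameter $H$ much larger than $h$, which suggests the slower rate $H^s$. We avoid this loss by first subtracting a piecewise constant function from $w$. Only a remainder of size $h$ is then treated on the large patches.

**Theorem 4.3.** *For every trial basis, every network and every $N_s\ge N$, there is a positive rule with at most $N_s$ nodes such that, for all $f\in H^s(\Omega)$,*

$$\mathcal E_\Psi\le C\big(\delta+N_s^{-s/d}+N_s^{-r/d}\rho_{s/d}(N,N_s)\big)\|f\|_{H^s}.\tag{4.3}$$

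*If the basis is local or is the sine basis, and $N_s\ge C_0N$, the rule can be chosen so that*

$$\mathcal E_\Psi\le C\big(\delta+N_s^{-s/d}\big)\|f\|_{H^s}.\tag{4.4}$$

*Each estimate also holds with a single rule $Q$ for all networks, if $\delta$ is replaced by $[w-\hat w]_Q$.*

*Proof.* Write $n=N_s$, and set

$$h=C_1n^{-1/d},\qquad H=h^{1-1/(2s)},$$

where $C_1$ is fixed in Step 3. If $h>h_0$, then $n$ is bounded and the empty rule works. Otherwise $h\le H\le1$ and $H^sh\le h^s$.

Call a quantity *negligible* if it is $O(h^p)$ for every $p$. Since $H/h=h^{-1/(2s)}$, Lemma 4.2 shows that setting $\mathcal G\ell$ to zero outside the $H$-neighborhood of $D$ causes a negligible $L^2$ error. We refer to this operation as *truncation*. For $t\in\{h,H\}$, let $\mathcal T_t$ be the partition of $\Omega$ induced by a grid of half-open cubes of side $t$.

*Step 1: arbitrary bases.* Let $\phi\in\bar{\mathcal V}$ with $\|\phi\|_\dagger=1$, let $\psi$ be its weighting function, and put $\ell_\phi=(\cdot,\phi)_\dagger$. Then $\|\psi\|_{H^1}\le C$. Since $\psi-\mathcal B\psi\in\mathcal W$, equation (2.2) gives

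$$\psi=\sum_K\psi_K\chi_K+\mathcal G\ell_\phi,\qquad\chi_K=b_K-\mathcal G\big(a(\cdot,b_K)\big).\tag{4.5}$$

For $e=\mathcal G\ell_\phi$, coercivity and (4.1) yield

$$\|e\|_{H^1}^2\le C\|e\|_\dagger\le Ch^{r-1}\|e\|_{H^1}.$$

A second use of (4.1) gives $\|e\|_{L^2}\le Ch^r$.

Up to a factor $Ch^{d/2-1}$, the functional $a(\cdot,b_K)$ satisfies the hypothesis of Lemma 4.2 with $D=B(z_K,h/2)$. Also $\sum_K|\psi_K|\le Ch^{-d}$. Truncating all the $\chi_K$ therefore changes the sum in (4.5) negligibly. There are at most $Ch^{-d}$ truncated functions, and each is nonzero on a bounded number of elements of $\mathcal T_H$.

*Step 2: local and sine bases.* For these bases we also localize $\mathcal G\ell_\phi$.

For a local basis, write $\phi=\sum_it_i\phi_i$. Then $\sum_i|t_i|\le(N/\lambda_{\min})^{1/2}$, which is bounded by a constant times a fixed power of $1/h$. So $\mathcal G\ell_\phi=\sum_it_i\mathcal G\ell_{\phi_i}$ changes negligibly when each $\mathcal G\ell_{\phi_i}$ is truncated. The $i$th truncated function is nonzero on at most $C(1+(R_i/H)^d)$ elements of $\mathcal T_H$. These numbers sum to at most $C(N+h^{-d})$.

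For the sine basis, take $C_0=(2C_1)^d$, so that $hN^{1/d}\le1/2$. Let $\vartheta$ be a real Schwartz function whose Fourier transform is supported in $(-\pi,\pi)^d$ and equals one on $[-\pi/2,\pi/2]^d$. Regard $\phi$ as a trigonometric polynomial on $\mathbb R^d$. Poisson summation, applied to each of its exponentials, gives

$$\phi(x)=\sum_{y\in h\mathbb Z^d}\phi(y)\,\vartheta\big((x-y)/h\big).$$

Here $|\phi(y)|\le C\sqrt N$. The terms with $|x-y|\ge H$ have a uniformly negligible sum, and so do their gradients.

Let $\ell_y(v)$ be the integral defining $(v,\vartheta((\cdot-y)/h))_\dagger$, restricted to $\Omega\cap B(y,H)$. Then $\ell_\phi-\sum_y\phi(y)\ell_y$ is negligible in $\mathcal V'$. At most $Ch^{-d}$ of the $\ell_y$ are nonzero, and $|\ell_y(v)|\le Ch^{-1}\|v\|_{H^1(\Omega\cap B(y,H))}$. Hence $\mathcal G\ell_\phi$ differs negligibly from the corresponding combination of the truncated $\mathcal G\ell_y$. Each of these is nonzero on a bounded number of elements of $\mathcal T_H$.

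*Step 3: the rule.* Put $\varepsilon=h^r$ when proving (4.3), and $\varepsilon=h^{s+1}$ when proving (4.4). Let $\mathcal Z$ consist of the indicator functions of the elements of $\mathcal T_h$ and the truncated functions of Step 1. For (4.4), include also those of Step 2.

The approximations above are linear in $\phi$. Applying them to the components of $M^{-1/2}\Phi$ gives a function $\tilde w$, with components in $\operatorname{span}\mathcal Z$, such that $[w-\tilde w]_\mu\le C\varepsilon$. Let $v_0$ be the elementwise mean of $w$ on $\mathcal T_h$, and split

$$\hat w=v_0+v_1+v_2,\qquad v_1=\tilde w-v_0,\qquad v_2=\hat w-\tilde w.$$

The Poincaré inequality gives $[w-v_0]_\mu\le Ch$, as in (4.1). Therefore

$$[v_0]_\mu\le C,\qquad[v_1]_\mu\le Ch,\qquad[v_2]_\mu\le\delta+C\varepsilon.\tag{4.6}$$

We require exactness on all products $p\,\zeta\,1_T$, where $p$ is a monomial of degree less than $s$, $\zeta\in\mathcal Z$ and $T\in\mathcal T_H$. By the counts above, at most $C_2h^{-d}$ of these products are nonzero. A further $C_2N$ may occur when proving (4.4) for a local basis. The constant $C_2$ does not depend on $C_1$. Choose $C_1^d=64C_2$ and $C_0=(2C_1)^d$. Then there are at most $n/32$ conditions, and we let $Q$ be the rule given by Lemma 3.3.

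*Step 4: the error.* Extend $f$ to $H^s(\mathbb R^d)$. For $t\in\{h,H\}$, the Bramble-Hilbert lemma [10] and the Sobolev embedding give piecewise polynomials $f_t$ on $\mathcal T_t$, of degree less than $s$, with

$$\sum_{T\in\mathcal T_t}t^d\sup_T|f-f_t|^2\le Ct^{2s}\|f\|_{H^s}^2.$$

Our exactness conditions imply $Q(1_T)=\mu(1_T)\le t^d$ for all $T\in\mathcal T_t$. Since $Q$ is positive,

$$\|f-f_t\|_{L^2(\mu)}+\|f-f_t\|_{L^2(Q)}\le Ct^s\|f\|_{H^s}.\tag{4.7}$$

The rule is also exact on $f_hv_0$ and $f_Hv_1$, so

$$(\mu-Q)(f\hat w)=(\mu-Q)\big((f-f_h)v_0\big)+(\mu-Q)\big((f-f_H)v_1\big)+(\mu-Q)(fv_2).$$

For the first two terms, use (3.3) for both measures, together with (3.6), (4.6) and (4.7). For the last term, use (3.5). This gives

$$|(\mu-Q)(f\hat w)|\le C\big(h^s+H^sh+(\delta+\varepsilon)\rho_{s/d}(N,n)\big)\|f\|_{H^s}.$$

Since $H^sh\le h^s$ and $\rho_{s/d}\le1$, estimates (4.3) and (4.4) follow from (3.9). For the last assertion, construct $Q$ with $\hat w=w$, and use (3.10), (3.3) and (3.6). ∎

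**Remark 4.1.** The order $s/d$ in (4.4) can be arbitrarily large, although the weighting functions need not belong to $H^2(\Omega)$. A nonzero flux can be included by adding the boundary terms of Theorem 3.4, since $Q$ and $Q_b$ are chosen independently.

### 4.3 Diffusion problem

We now prove the lower bounds. Let $\Omega=(0,1)^d$, $\Gamma_D=\Gamma$, $\mathbf c=0$ and $r\in\{1,2\}$. Rules have at most $n$ nodes and may have weights of either sign. Let $\mathcal E^*$ be the supremum of $\mathcal E_\Psi$ over $\|f\|_{H^s}\le1$. Part (b) below is the classical argument with a source that vanishes at the sensors (see [9]).

**Theorem 4.4.** *There are constants $c_0,\varepsilon_0>0$ and a function $\phi_0\in C_c^\infty(\Omega)$, depending only on $d$, $s$ and $r$, with the following properties.*

*(a) Let $\kappa=I$ and $1\le N\le n$. There is an orthonormal trial basis of size $N$, with $[w]_\Omega\asymp n^{-r/d}$, such that for $\hat\Psi=\Psi$ and every rule,*

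$$\mathcal E^*\ge c_0\,n^{-r/d}\rho_{s/d}(N,n).$$

*(b) Let $\kappa=I$, and let the trial space be within $\dagger$-distance $\varepsilon_0$ of $\phi_0$. Then $\mathcal E^*\ge c_0n^{-s/d}$ for every network and every rule.*

*(c) Let the trial space be spanned by $\phi_0$, and let $f=1$. For every rule there is a smooth symmetric $\kappa$, with eigenvalues in $[2/3,4/3]$, such that $\mathcal E_\Psi\ge c_0n^{-1/d}$ for $\hat\Psi=\Psi$.*

*Proof.* Fix a nonzero $b\in C_c^\infty((0,1)^d)$ with $b\ge0$. For an open cube $T$, let $b_T$ be its translate and dilate supported in $T$, with the same maximum. When $\kappa=I$, a function $\psi\in C_c^\infty(\Omega)$ is the weighting function of $\phi=\psi$ if $r=1$, and of $\phi=-\Delta\psi$ if $r=2$. We use this to define trial functions from their weighting functions.

(a) Divide $\Omega$ into $J$ equal cubes $T$, where $2n/N\le J\le2^{d+1}n/N$. In each $T$, consider the concentric cube of half the side. Place in it $N$ disjoint open cubes $T_1,\dots,T_N$ of side $t\asymp(JN)^{-1/d}\asymp n^{-1/d}$. Set

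$$\psi_i=A\sum_Tb_{T_i},$$

with $A>0$ chosen so that $\|\phi_i\|_\dagger=1$. The supports are disjoint, so $M=I$. Scaling gives $A^2Jt^{d-2r}\asymp1$. Hence

$$A\asymp\sqrt N\,t^r,\qquad[w]_\Omega=\|\psi_1\|_{L^2}\asymp t^r.$$

Let $\omega_T\in C_c^\infty(T)$ be scaled copies of a cutoff that equals one on the concentric half cube. For $z\in\mathbb R^J$, the source $f=\sum_Tz_T\omega_T$ satisfies

$$\|f\|_{H^s}\le CJ^{s/d-1/2}|z|.$$

This follows by scaling for integer $s$ and by interpolation otherwise. By (3.2), $\mathcal E_\Psi=|Ez|$, where $E$ is the $N\times J$ matrix

$$E_{iT}=\mu(\omega_T\psi_i)-Q(\omega_T\hat\psi_i).$$

At least $JN-n\ge JN/2$ of the cubes $T_i$ contain no node. For these, $E_{iT}=At^d\int b$. The Frobenius norm of $E$ is therefore at least a constant times $At^d\sqrt{JN}\asymp t^rJ^{-1/2}$. Since $\operatorname{rank}E\le\min\{N,J\}$, we obtain

$$\mathcal E^*\ge C^{-1}J^{1/2-s/d}\|E\|\ge C^{-1}\,t^rJ^{-s/d}\min\{N,J\}^{-1/2}\asymp n^{-r/d}\rho_{s/d}(N,n).$$

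(b) Fix $\psi_0\in C_c^\infty(\Omega)$ with $\psi_0(x)=x_1$ on $\Omega_0=(1/4,3/4)^d$, and let $\phi_0$ be the associated trial function. Divide $\Omega_0$ into between $2n$ and $2^{d+1}n$ equal cubes. Let $g$ be the sum of the $b_T$ over those open cubes that contain no node. Then $g$ vanishes at all nodes, and

$$\int g\ge C^{-1},\qquad\|g\|_{L^2}\le C,\qquad\|g\|_{H^s}\le Cn^{s/d},\qquad|\nabla g|\le Cn^{1/d}.$$

For $f=g$ we have $\hat u=0$ and $\|u\|_\dagger\le C$. If $\bar\phi_0$ denotes the projection of $\phi_0$ onto the trial space, then

$$\|\bar u\|_\dagger\|\phi_0\|_\dagger\ge(u,\bar\phi_0)_\dagger\ge(g,\psi_0)-C\varepsilon_0\ge\tfrac14\int g-C\varepsilon_0.$$

For small $\varepsilon_0$, this bounds $\mathcal E_\Psi=\|\bar u\|_\dagger$ below by a positive constant. Dividing by $\|g\|_{H^s}$ proves (b).

(c) With $g$ as in (b), choose $\varepsilon\asymp n^{-1/d}$ such that $\varepsilon|\nabla g|\le1/10$, and put $\psi_*=\psi_0+\varepsilon g$. On $\Omega_0$, let $p=\nabla\psi_*$ and $q=-\varepsilon\nabla g$, and define

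$$\kappa_*=I+\frac{qp^\top+pq^\top}{|p|^2}-\frac{(p\cdot q)\,pp^\top}{|p|^4}.$$

Set $\kappa_*=I$ elsewhere. Since $|p|\ge9/10$ on $\Omega_0$, this field is smooth and symmetric, with $\|\kappa_*-I\|\le3|q|/|p|\le1/3$.

By construction, $\kappa_*\nabla\psi_*=\nabla\psi_0$ on $\Omega$. Thus $\psi_*$ is the weighting function of the same $\phi_0$ for the coefficient $\kappa_*$. The rule gives $Q(\psi_*)=Q(\psi_0)$, while the exact integrals differ by $\varepsilon\int g$. By (3.2), one of the two coefficients $I$ and $\kappa_*$ has

$$\mathcal E_\Psi\ge\frac{\varepsilon\int g}{2\|\phi_0\|_\dagger}.\qquad∎$$

**Remark 4.2.** In (a) we have $\delta=0$ and $\Lambda\asymp n^{-r/d}$. Hence the term $\Lambda\rho_\alpha(N,N_s)$ in (3.8) is optimal for all $N_s\ge N$. Together, (a) and (b) show that both sensor terms in (4.3) are needed. Part (b) shows that (4.4) is optimal for all sufficiently fine finite element, spline or sine spaces. Part (c) shows that if the rule is chosen independently of $\kappa$, then (3.1) cannot hold with $\alpha>1/d$ and a constant that is uniform over the ellipticity class.

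**Remark 4.3.** The proof of (a) only uses that $\hat\psi_i$ vanishes outside the cubes $T_i$. It therefore applies to piecewise linear networks arbitrarily close to $\Psi$. It does not apply to networks that compensate for the quadrature error through their values outside these cubes.

## 5 Conclusion

We have replaced the unspecified quadrature term in the PG-VarMiON error estimate by explicit bounds that require no smoothness of the network. For sources in $H^s(\Omega)$ and $N_s\ge N$, the results are as follows.

- For general problems, the optimal quadrature term is of order $\Lambda\,\rho_{s/d}(N,N_s)$. It changes regime at $N_s=N^2$. For constant advection with Dirichlet conditions and the $L^2$ norm, the bound is uniform in the diffusivity.
- For advection-diffusion with measurable coefficients and arbitrary trial spaces, the optimal order is $N_s^{-s/d}+N_s^{-r/d}\rho_{s/d}(N,N_s)$.
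- For local and sine bases with $N_s\ge C_0N$, the optimal order is $N_s^{-s/d}$. A rule that ignores the coefficients can guarantee at most $N_s^{-1/d}$ with the exact weighting functions.

Several questions remain. As in [5], the error in the learned weighting functions appears in the estimates, and we have not analyzed how training reduces it. We have also not bounded the cost of constructing the rules. The rule in Theorem 3.4(a) uses only the trained network, the mass matrix and the data spaces, whereas those in Theorems 3.4(b) and 4.3 use the PDE. It would be useful to attain the rate (4.4) by an efficient procedure that sees only the network, and to find its counterpart for boundary fluxes.

## References

[1] Z. Allen-Zhu, Z. Liao, L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC*, 2015.

[2] J. W. Barrett, K. W. Morton. Approximate symmetrization and Petrov-Galerkin methods for diffusion-convection problems. *Comput. Methods Appl. Mech. Engrg.* 45, 1984.

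[3] J. Batson, D. A. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.

[4] N. Boullé, D. Halikias, S. E. Otto, A. Townsend. Operator learning without the adjoint. arXiv:2401.17739.

[5] P. Charles, D. Ray, Y. Yu, J. Prins, H. Melchers, M. R. A. Abdelmalik, J. Cochran, A. A. Oberai, T. J. R. Hughes, M. G. Larson. An optimal Petrov-Galerkin framework for operator networks. arXiv:2503.04024.

[6] J. Chen, D. Sanz-Alonso. Optimal multiscale learning of linear operators. arXiv:2606.16913.

[7] A. Chkifa, M. Dolbeault, D. Krieg, M. Ullrich. Constructive discretization and approximation in reproducing kernel Hilbert spaces. arXiv:2602.18719.

[8] M. B. Cohen, J. Nelson, D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. *ICALP*, 2016.

[9] S. Dahlke, E. Novak, W. Sickel. Optimal approximation of elliptic problems by linear and nonlinear mappings I. *J. Complexity* 22, 2006.

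[10] T. Dupont, R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34, 1980.

[11] S. Hayakawa, H. Oberhauser, T. Lyons. Positively weighted kernel quadrature via subsampling. *NeurIPS*, 2022.

[12] T. J. R. Hughes, G. Sangalli. Variational multiscale analysis: the fine-scale Green's function, projection, optimization, localization, and stabilized methods. *SIAM J. Numer. Anal.* 45, 2007.

[13] A. Jambulapati, V. Reis, K. Tian. Linear-sized sparsifiers via near-linear time discrepancy theory. *SODA*, 2024.

[14] N. Kovachki, Z. Li, B. Liu, K. Azizzadenesheli, K. Bhattacharya, A. Stuart, A. Anandkumar. Neural operator: learning maps between function spaces with applications to PDEs. *J. Mach. Learn. Res.* 24, 2023.

[15] D. Krieg, M. Ullrich. Function values are enough for $L_2$-approximation. *Found. Comput. Math.* 21, 2021.

[16] S. Lanthaler, S. Mishra, G. E. Karniadakis. Error estimates for DeepONets: a deep learning framework in infinite dimensions. *Trans. Math. Appl.* 6, 2022.

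[17] L. C. Lau, R. Wang, H. Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146.

[18] L. Lu, P. Jin, G. Pang, Z. Zhang, G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. *Nat. Mach. Intell.* 3, 2021.

[19] R. Maier. A high-order approach to elliptic multiscale problems with general unstructured coefficients. arXiv:2009.01226.

[20] A. Målqvist, D. Peterseim. Localization of elliptic multiscale problems. *Math. Comp.* 83, 2014.

[21] H. Melchers, J. Prins, M. Abdelmalik. Neural Green's operators for parametric partial differential equations. arXiv:2406.01857.

[22] S. Neumayer, M. Schäfer, T. Ullrich. Random nodes with positive weights: Richter-Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.

[23] H. Owhadi. Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. *SIAM Rev.* 59, 2017.

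[24] D. Patel, D. Ray, M. R. A. Abdelmalik, T. J. R. Hughes, A. A. Oberai. Variationally mimetic operator networks. *Comput. Methods Appl. Mech. Engrg.* 419, 2024.

[25] L. Pesenti, A. Vladu. Discrepancy minimization via regularization. *SODA*, 2023.

[26] V. Reis, T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *SODA*, 2020.

[27] M. Schäfer, T. Ullrich. Beyond Tchakaloff quadrature: positive functionals, frames and widths. arXiv:2511.15425.

[28] K. Schmüdgen. *The Moment Problem*. Springer, 2017.

[29] M. Yano, A. T. Patera. An LP empirical quadrature procedure for reduced basis treatment of parametrized nonlinear PDEs. *Comput. Methods Appl. Mech. Engrg.* 344, 2019.
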